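\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\htop}{h_{\rm top}}

\title{How Much Chaos Survives a Soft Mask?\\
The Entropy of Block-Masked Self-Attention on an Ellipse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time single-head self-attention for $M$ groups of three particles on an ellipse, with attention between different groups damped by a factor $\varepsilon$ before the softmax normalization. For weights in a fixed bounded set, constant or time dependent, we prove that the topological entropy is $O(M\log\log(\varepsilon M)/\log(\varepsilon M))$ when $\varepsilon M$ is large. Entropy proportional to the number of particles therefore requires $\varepsilon=O(1/M)$, a scaling which Mireles James proposed on perturbative grounds. For $\varepsilon\le1/2$ and $\varepsilon M$ large, smooth periodic weights attain the bound up to a constant factor. If $M$ is also even, constant weights attain it up to a factor of order $\log\log(\varepsilon M)$. In particular, for each fixed $0<\varepsilon<1$, the largest entropy available to bounded time-dependent weights has exact order $M\log\log M/\log M$. The weights in our examples depend on $\varepsilon$ and $M$, and the chaotic sets are not claimed to be attracting.
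\end{abstract}

\section{Introduction}

A transformer \cite{Vaswani} processes a list of tokens by repeatedly moving each one toward a weighted average computed from the whole list. When depth is treated as continuous time, the tokens become interacting particles on a compact manifold. Under a symmetry assumption on the weights the particles follow a gradient flow, and this underlies much of the mathematical theory of token clustering \cite{GLPR}.

Mireles James \cite{MJ} found numerically that without this symmetry three particles on an ellipse can already move chaotically. He then joined $M$ such triples into a network in two ways. One way uses separately normalized heads for attention within and between groups. It produced a system of $60$ particles with $26$ computed Lyapunov exponents above $0.01$, and led to the conjecture that suitable couplings make the number of positive exponents grow with $M$. The other way uses a single head, and damps attention between groups by a factor $\varepsilon$. For this \emph{block-masked} model he suggested taking $\varepsilon=O(1/M)$, so that the network stays close to a product.

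To state the model, let $N=3M$ and partition $\{1,\dots,N\}$ into $M$ groups of three. Put $m_{ij}=1$ if $i$ and $j$ are in the same group, and $m_{ij}=\varepsilon\in[0,1]$ otherwise. For $\varepsilon>0$ this is the same as adding a bias $\gamma=-\log\varepsilon$ to the score of two tokens with the same group label. Write $u(\theta)=(\cos\theta,\sin\theta)^\top$ and $v=u'$. In angular coordinates on the ellipse $\{x:x^\top Wx=1\}$, the equations of \cite[Sections 2 and 4.1]{MJ} are
\begin{equation}\label{eq:model}
\dot\theta_i=F_i(t,\theta)=
\frac{\sum_{j}m_{ij}\,e^{u(\theta_i)^\top Bu(\theta_j)}\,v(\theta_i)^\top Au(\theta_j)}
{\sum_{j}m_{ij}\,e^{u(\theta_i)^\top Bu(\theta_j)}},
\qquad 1\le i\le N.
\end{equation}
Here $A=W^{1/2}VW^{-1/2}$, and $B$ is $W^{-1/2}Q^\top KW^{-1/2}$ times the inverse temperature, where $Q,K,V$ are the query, key, and value matrices. Every pair of real $2\times2$ matrices arises in this way. We call $A,B$ the \emph{weights} and, as in the general model of \cite[Section 1]{MJ}, allow them to depend continuously on $t\ge0$.

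Let $s(\tau,r)$ be the largest number of solutions such that any two are more than $r$ apart, in the maximum metric on $\mathbb T^N$, at some time in $[0,\tau]$. The topological entropy is
\[
\htop=\lim_{r\to0}\limsup_{\tau\to\infty}\frac1\tau\log s(\tau,r).
\]
For constant weights this is the usual entropy of the flow. Scaling $A$ rescales time, so some bound on the weights is needed. Let $H_R(M,\varepsilon)$ be the supremum of $\htop$ over weights with $\|A(t)\|,\|B(t)\|\le R$.

Perturbation theory gives no information once $\varepsilon\gg1/M$, and a network far from a product might still be very chaotic. We determine how chaotic it can be. Put
\begin{equation}\label{eq:delta}
\omega(L)=\frac{\log\log L}{\log L}\quad(L\ge16),
\qquad
\delta=\frac{1-\varepsilon}{1-\varepsilon+\varepsilon M}.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $R$ there is a constant $C$ such that, for all $M\ge1$ and $0\le\varepsilon\le1$,
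\[
H_R(M,\varepsilon)\le CM\,\omega(16+\varepsilon M).
\]
\end{theorem}

\begin{theorem}[Examples]\label{thm:lower}
There are absolute constants $c,\delta_0,M_0>0$ such that the following hold whenever $M\ge M_0$ and $0<\delta\le\delta_0$.
\begin{enumerate}
\item[(i)] There is a smooth periodic $A(t)$ with $\|A\|,\|\dot A\|\le1$ such that, with $B=0$,
\[
\htop\ge cM\,\omega(1/\delta).
\]
\item[(ii)] If $M$ is even, there are constant weights with $\|A\|,\|B\|\le1$ and
\[
\htop\ge\frac{cM}{\log(1/\delta)}.
\]
\end{enumerate}
In both cases the weights depend only on $\delta$.
\end{theorem}

Since $1/\delta=1+\varepsilon M/(1-\varepsilon)$, the two theorems combine as follows. The symbol $\asymp$ means equality up to constant factors.

\begin{corollary}[The sharp rate]\label{cor}
Fix $R\ge1$. There is an absolute constant $L_0$ such that
\[
H_R(M,\varepsilon)\asymp M\,\frac{\log\log(\varepsilon M)}{\log(\varepsilon M)}
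\qquad\text{uniformly for }\ \frac{L_0}{M}\le\varepsilon\le\frac12 .
\]
For every fixed $\varepsilon\in(0,1)$, we have $H_R(M,\varepsilon)\asymp M\log\log M/\log M$ as $M\to\infty$.
\end{corollary}

So the scaling suggested in \cite{MJ} cannot be improved. With bounded weights, entropy proportional to $M$ forces $\varepsilon=O(1/M)$, that is, $\gamma\ge\log M-O(1)$. It does occur at $\varepsilon=L_0/M$, with constant weights when $M$ is even. Beyond this threshold the loss is only logarithmic: any fixed label bias $\gamma>0$, however small, allows autonomous systems with entropy at least of order $M/\log M$.

\begin{remark}[Lyapunov exponents]
Suppose the weights are constant. For an ergodic SRB measure, the sum of the positive exponents equals the entropy of the measure \cite{LS}. By Theorem \ref{thm:upper}, at most $100\,CM\omega(16+\varepsilon M)$ of its exponents exceed $0.01$, a vanishing fraction as $\varepsilon M\to\infty$. Conversely, all exponents are bounded independently of $M$ (Lemma \ref{lem:basic}). The variational principle and Ruelle's inequality \cite{Ruelle} then show that the flow of Theorem \ref{thm:lower}(ii) has an ergodic measure with at least $c'M/\log(1/\delta)$ positive exponents. We do not claim that this measure is physical.
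\end{remark}

Section \ref{sec:mean} shows that, up to an error $O(\delta)$, all particles are carried by one flow on the circle. The error takes a time $T\asymp\log(1/\delta)$ to become visible, and in that time a circle flow has only $O(T)$ distinguishable orbits. This suggests an entropy of $(\log T)/T$ per particle. The difficulty is to control arbitrarily small scales with constants that do not deteriorate as $N$ grows, and we do this in Section \ref{sec:upper} by complex analysis. Sections \ref{sec:periodic} and \ref{sec:constant} construct the examples.

A threshold of size $\log N$ for attention scores also appears in the work of Chen, Lin, Polyanskiy, and Rigollet \cite{CLPR}, where it governs the contraction of tokens by one layer. Inverse-logarithmic dependence of Lyapunov exponents on a weak coupling was discovered by Daido \cite{Daido}, and Takeuchi et al.\ \cite{Takeuchi} study extensive and subextensive parts of the Lyapunov spectrum under global coupling by numerical and physical arguments. The standard tool for entropy at small scales is Yomdin's theory \cite{Yomdin}, refined for analytic maps by Binyamini and Novikov \cite{BN}, but its constants depend on the dimension. We use instead Gromov's graph-volume argument \cite{Gromov}, in the spirit of the theory of polynomial-like maps \cite{DS}. The examples draw on the anti-integrable limit \cite{AA}, Lin's method \cite{Lin}, and the projective structure of sinusoidally coupled oscillators \cite{WS}. We know of no earlier estimate for the dependence of the entropy of \eqref{eq:model} on $\varepsilon$.

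\section{Block-masked attention as a perturbed mean field}\label{sec:mean}

For a probability measure $\nu$ on the circle, define
\begin{equation}\label{eq:f}
f_t[\nu](\theta)=
\frac{\int e^{u(\theta)^\top Bu(\theta')}\,v(\theta)^\top Au(\theta')\,d\nu(\theta')}
{\int e^{u(\theta)^\top Bu(\theta')}\,d\nu(\theta')}.
\end{equation}
Let $\mu$ be the empirical measure of all the particles, and $\mu_m$ that of the $m$th group. Each row of the mask has sum $3(1-\varepsilon+\varepsilon M)$. Dividing by this sum gives, for $i$ in the $m$th group,
\begin{equation}\label{eq:mixture}
\dot\theta_i=f_t\bigl[(1-\delta)\mu+\delta\mu_m\bigr](\theta_i),
\end{equation}
with $\delta$ as in \eqref{eq:delta}. Write $\operatorname{dist}$ for the Wasserstein-$1$ distance on the circle. The measure in \eqref{eq:mixture} is within distance $\pi\delta$ of $\mu$.

\begin{lemma}[Bounds independent of $N$]\label{lem:basic}
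There are $\rho\in(0,1)$ and $C_0\ge1$, depending only on $R$, with the following properties. Let $S=\{z\in\mathbb C:|\operatorname{Im}z|<\rho\}$.
\begin{enumerate}
\item[(a)] $F(t,\cdot)$ is holomorphic on $S^N$. In the maximum norm it is bounded by $C_0$ and is $C_0$-Lipschitz.
\item[(b)] $f_t[\nu]$ is holomorphic on $S$, where it and its first two derivatives are bounded by $C_0$. On the real line, $|f_t[\nu]-f_t[\nu']|\le C_0\operatorname{dist}(\nu,\nu')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\rho$ so that $|\operatorname{Im}u(z)^\top Bu(z')|\le\pi/3$ whenever $|\operatorname{Im}z|,|\operatorname{Im}z'|<2\rho$. On this wider strip the normalized denominators are averages of numbers whose real parts have a positive lower bound, and the numerators are averages of bounded numbers. Cauchy's estimate along complex lines gives the derivative bounds. The last assertion holds because both integrands in \eqref{eq:f} are Lipschitz in $\theta'$.
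\end{proof}

\section{An upper bound for the entropy}\label{sec:upper}

In this section $C$ denotes constants depending only on $R$.

\subsection{A volume estimate}

We use two classical facts; see \cite{BT} and \cite[Chapter III]{Demailly}.

\emph{The Chern--Levine--Nirenberg inequality.} Let $w$ be a continuous plurisubharmonic (psh) function on a polydisc in $\mathbb C^N$, with $0\le w\le1$. The positive measure $(dd^cw)^N$, which is given by the usual formula on open sets where $w$ is smooth, has mass at most $C_N$ on the concentric polydisc with half the radii.

\emph{Lelong's inequality.} A closed $N$-dimensional complex submanifold of a Euclidean ball of radius $r$ in $\mathbb C^k$, passing through the center, has volume at least $c_Nr^{2N}$. The constant does not depend on $k$.

We allow the constant $-\infty$ as a psh function.

\begin{lemma}[Volume along a chain of sublevel sets]\label{lem:volume}
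Let $\Omega_0\subset\mathbb C^N$ be a polydisc and let $\Theta\ge2$. For $0\le k<\ell$, let $p_k:\Omega_k\to[-\infty,\Theta]$ be continuous and psh, where
\[
\Omega_{k+1}=\{z\in\Omega_k:p_k(z)<2\}.
\]
Let $\Psi$ be a holomorphic embedding of $\Omega_\ell$ in a complex Euclidean space, with $|\Psi|^2\le b$. Let $\Omega_*$ be the set of points of $\Omega_\ell$ which lie in the half polydisc and at which every $p_k$ is negative. Then
\[
\operatorname{vol}\Psi(\Omega_*)\le C_N'\,(b\,\Theta^\ell)^N.
\]
\end{lemma}

\begin{proof}
Put $w_\ell=|\Psi|^2/b$. Working backward, define
\[
w_k=\begin{cases}
\Theta^{-1}\max(w_{k+1},p_k)&\text{on }\Omega_{k+1},\\
\Theta^{-1}p_k&\text{on }\{p_k>1\}.
\end{cases}
\]
These two open sets cover $\Omega_k$. If $0\le w_{k+1}\le1$, the formulas agree on their overlap. By induction each $w_k$ is continuous and psh, with values in $[0,1]$. On the open set $\Omega_*$ we have $w_0=|\Psi|^2/(b\Theta^\ell)$. The volume form induced by $\Psi$ is a multiple, depending only on $N$, of $(dd^c|\Psi|^2)^N$. Now apply the Chern--Levine--Nirenberg inequality to $w_0$.
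\end{proof}

The constants $c_N$ and $C_N'$ will each be used once for a whole orbit segment, so they will not affect exponential growth rates.

\subsection{Charts adapted to the mean field}

Put $L=\varepsilon M$ and assume that $L$ is large in terms of $R$. Define
\[
T=\frac{\log L}{16C_0},\qquad E=e^{C_0T}=L^{1/16},\qquad \eta=E^{-4}.
\]
Then $\delta\le1/L\le\eta$. We divide time into blocks of length $T$. The construction below is made separately for each block, which we denote by $[0,T]$.

\paragraph{Profiles.}
Cut the circle into $\lceil2\pi/\eta\rceil$ equal arcs. The \emph{profile} of a solution records the number of particles in each arc at each time in $\eta\mathbb Z\cap[0,T]$. There are at most
\begin{equation}\label{eq:profiles}
(N+1)^{CT/\eta^2}
\end{equation}
profiles. For each one that occurs, choose a representative solution, with empirical measure $\mu^*(t)$. Let $g_t$ be the flow, starting at time $0$, of the scalar equation $\dot z=f_t[\mu^*(t)](z)$. Any solution with the same profile has $\operatorname{dist}(\mu(t),\mu^*(t))\le(1+2C_0)\eta$. By \eqref{eq:mixture} and Lemma \ref{lem:basic}, it satisfies
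\begin{equation}\label{eq:pseudo}
\bigl|\dot\theta_i-f_t[\mu^*(t)](\theta_i)\bigr|\le C\eta
\qquad(1\le i\le N,\ 0\le t\le T).
\end{equation}

\paragraph{Discs.}
For real $c$ put
\[
J(c)=1+\int_0^Tg_t'(c)\,dt,\qquad r(c)=\frac{c_0}{J(c)},\qquad
c_0=\min\Bigl(\frac1{2C_0},\frac{\rho e^{-C_0}}4\Bigr).
\]
Since $\log g_t'(c)$ is $C_0$-Lipschitz in $t$, we have $g_t'(c)\le e^{C_0}J(c)$ and $J(c)\le2E$.

Suppose $0<|z-c|<r(c)$, and set $w(t)=(g_t(z)-g_t(c))/g_t'(c)$. While $g_t(z)\in S$, Taylor's formula gives $|\dot w|\le C_0g_t'(c)|w|^2$. Hence
\[
\Bigl|\frac1{w(t)}-\frac1{w(0)}\Bigr|\le C_0J(c)\le\frac1{2|w(0)|}.
\]
It follows that $g_t(z)$ is defined throughout the block, and
\begin{equation}\label{eq:distortion}
\tfrac23\,g_t'(c)|z-c|\le|g_t(z)-g_t(c)|\le2g_t'(c)|z-c|\le\rho/2.
\end{equation}
By the first inequality, the interval $[c,c+r(c)/30]$ has mass at least $c_0/45$ for the measure $J(\theta)\,d\theta$. Each $g_t$ is a circle diffeomorphism, so the circle has mass exactly $2\pi(1+T)$. Laying such intervals end to end, we cover the circle by at most $CT$ of them. This is where it matters that the particles move on a curve.

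\paragraph{Charts.}
A \emph{chart} consists of a profile and, for each particle $i$, one of these intervals $[c_i,c_i+r(c_i)/30]$. A solution \emph{belongs} to the chart if it has this profile and each $\theta_i(0)$ lies in the chosen interval.

Lift the $c_i$ to $\mathbb R$ and define
\[
U(z)=2+\max_i\log\frac{|z_i-c_i|}{r(c_i)},\qquad z\in\mathbb C^N.
\]
On the polydisc $P=\{U<2\}$, put $\zeta(t,z)=(g_t(z_1),\dots,g_t(z_N))$ and
\[
D(z)=\max_{0\le t\le T}\bigl|F(t,\zeta(t,z))-\partial_t\zeta(t,z)\bigr|_\infty,
\qquad \widetilde U(z)=2+\log\bigl(E^2D(z)\bigr).
\]
The function $D$ is a supremum of moduli of holomorphic functions. It is bounded by $2C_0$ and is $2C_0E$-Lipschitz. Thus $U$ and $\widetilde U$ are continuous and psh, and $\widetilde U\le CT$.

If $\widetilde U(z)<2$, then $D(z)<E^{-2}$. By Gronwall's inequality the complex solution of \eqref{eq:model} starting at $z$ stays within $E^{-1}<\rho/2$ of $\zeta(t,z)$. So the time-$T$ map $\Phi$ is holomorphic on $\{\widetilde U<2\}$, and
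\begin{equation}\label{eq:image}
|\Phi_i(z)-g_T(c_i)|\le\rho .
\end{equation}

Now let $z=\theta(0)$ for a real solution belonging to the chart. By \eqref{eq:pseudo} and Gronwall's inequality, $|\theta(t)-\zeta(t,z)|_\infty\le C\eta E$. Using \eqref{eq:pseudo} again, $D(z)\le C\eta E=CE^{-3}$. Therefore $U(z)\le-1$ and $\widetilde U(z)\le-1$. By the Lipschitz bound for $D$ and the lower bound for $r(c)$, there is $r_*=r_*(R,T)>0$ such that
\begin{equation}\label{eq:margin}
U<0\ \text{ and }\ \widetilde U<0\quad\text{within distance $r_*$ of any such $z$.}
\end{equation}

\subsection{Counting separated orbits}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The Lipschitz bound in Lemma \ref{lem:basic} gives $\htop\le C_0N$, which settles the case of bounded $L$. Assume that $L$ is large.

Fix one chart for each of the first $n$ blocks, with associated objects $P_k,U_k,\widetilde U_k,\Phi_k$ for $0\le k<n$. Consider the solutions that belong to all of these charts. Lift the centers along one such solution. By \eqref{eq:image}, the same lifts serve for all the others, and the values of $\Phi_k$ lie within distance $3$ of the center of $P_{k+1}$. Since $r(c)\ge c_0/(2E)$, this gives $U_{k+1}\circ\Phi_k\le CT$.

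For $z_0\in P_0$ put $z_{k+1}=\Phi_k(z_k)$, and consider the following $2n$ functions of $z_0$:
\[
U_0(z_0),\ \widetilde U_0(z_0),\ U_1(z_1),\ \widetilde U_1(z_1),\ \dots,\ \widetilde U_{n-1}(z_{n-1}).
\]
Each is defined, psh, and at most $\Theta=CT$ on the set where its predecessors are less than $2$. Let $\Psi(z_0)$ be $(z_0,\dots,z_{n-1})$ minus the vector of centers, so that $|\Psi|^2\le nN$. The set $\{U_0<0\}$ lies in the half polydisc, and Lemma \ref{lem:volume} gives
\[
\operatorname{vol}\Psi(\Omega_*)\le C_N'(nN)^N(CT)^{2nN}.
\]

Let $r\le r_*$, and take the Euclidean ball of radius $r$ about the point representing one of our solutions. By \eqref{eq:margin}, the equations $z_{k+1}=\Phi_k(z_k)$ are defined on the whole ball. They cut out a closed $N$-dimensional submanifold, contained in $\Psi(\Omega_*)$, whose volume is at least $c_Nr^{2N}$.

Two solutions which are more than $2rE$ apart at some time in $[0,nT]$ are more than $2r$ apart at the start of some block, so their balls are disjoint. Hence a $2rE$-separated family has at most $C(N,r)\,n^N(CT)^{2nN}$ members with a given sequence of charts.

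By \eqref{eq:profiles}, each block has at most $(N+1)^{CT/\eta^2}(CT)^N$ charts. Letting $n\to\infty$ and then $r\to0$, we obtain
\[
\htop\le C\sqrt L\,\log(N+1)+\frac{3N\log(CT)}{T}.
\]
Since $L\le M$ and $T\asymp\log L$, both terms are at most $CM\omega(L)$.
\end{proof}

\section{Periodic weights attaining the bound}\label{sec:periodic}

In both examples a group passes information back and forth between two positions. While one position is of order one, it moves the other by an amount of order $\delta$. The mean field then amplifies this displacement and erases the first position. In this section the displacement changes sign on the order of $\log(1/\delta)$ times as the first position varies, and every second sign change provides a symbol.

\subsection{A symmetric population}

Take $B=0$ and $A(t)=\operatorname{diag}(a(t),b(t))$. Let $M'=\lfloor M/8\rfloor$. We use $M'$ \emph{active} groups of the form $(x,y,y)$, their $M'$ mirror images $(-x,-y,-y)$, and remaining groups at $(0,0,0)$. Such configurations are preserved by the flow. For them, $\int\sin\theta\,d\mu=0$, and
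\[
s=\int\cos\theta\,d\mu\in[\tfrac12,1].
\]
In the coordinates $X=\tan(x/2)$ and $Y=\cot(y/2)$, an active group satisfies
\begin{equation}\label{eq:XY}
\dot X=-a\tilde sX+\frac{\delta b}3(1-X^2)\,G,\qquad
\dot Y=a\tilde sY+\frac{\delta b}3(1-Y^2)\,G,
\end{equation}
where
\[
G=\frac X{1+X^2}+\frac{2Y}{1+Y^2},\qquad
\tilde s=(1-\delta)s+\delta\,\frac{\cos x+2\cos y}3=s+O(\delta).
\]

Let $q$ be the largest integer such that $T_1=2\pi(q+1)$ satisfies $E:=e^{32T_1}\le\delta^{-1/4}$. Put $T_2=T_1+1+\log(1/\delta)$. Then $q\asymp T_2\asymp\log(1/\delta)$.

Choose a smooth $k:[0,T_2]\to[0,32]$ which vanishes near the endpoints and equals $32$ on $[1,T_2-1]$. Choose a smooth cutoff $\chi$ with values in $[0,1]$, supported in $[1,T_1-1]$, equal to $1$ on $[2,T_1-2]$, and with $|\chi'|\le3$. We take the transitions of $k$ and $\chi$ to have fixed shapes. Define
\[
a(nT_2+t)=(-1)^nk(t),\qquad b(nT_2+t)=\frac d{dt}\bigl(\chi(t)\sin t\bigr),\qquad 0\le t\le T_2 .
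\]
Note that $|b|\le4$. On the $n$th half-period, write $(Z,z)=(X,Y)$ if $n$ is even, and $(Z,z)=(Y,X)$ if $n$ is odd. Thus $Z$ is the coordinate being contracted. The symbols are the intervals
\[
I_l=[2\pi l-\tfrac\pi2,\,2\pi l+\tfrac\pi2],\qquad 1\le l\le q.
\]

\begin{lemma}[One half-period]\label{lem:half}
Let $s:[0,T_2]\to[\frac12,1]$ be any continuous function, and put $\mathcal S(t)=\int_0^tks$. Let $\tau\in I_l$, and solve \eqref{eq:XY} with this $s$ from $Z(0)=e^{\mathcal S(\tau)}$ and $z(0)\in[0,\delta^2]$. For small $\delta$, uniformly in these data, the solution exists on $[0,T_2]$ and has the following properties.
\begin{enumerate}
\item[(a)] $Z(t)=(1+o(1))\,e^{\mathcal S(\tau)-\mathcal S(t)}$ on $[0,T_1]$, and $0<Z(T_2)\le\delta^2$.
\item[(b)] If $\tau$ is the left endpoint of $I_l$, then $z(T_2)<0$. If it is the right endpoint, then $z(T_2)>E$.
\end{enumerate}
\end{lemma}

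\begin{proof}
On $[0,T_1]$ put $Z_0=e^{\mathcal S(\tau)-\mathcal S(t)}\in[1/E,E]$, and write $Z=Z_0\bar Z$ and $z=\delta\bar z/Z_0$. Initially $\bar Z=1$ and $|\bar z|\le\delta E$. As long as $\frac12\le\bar Z\le2$ and $|\bar z|\le10T_1$, we have $E|z|\le10\delta^{1/2}T_1$. The equation for $Z$ then gives $\frac d{dt}\log\bar Z=O(\delta)$, so $\bar Z=1+O(\delta T_1)$. The equation for $z$ gives
\[
\frac{d\bar z}{dt}=\frac{\alpha b}{3}\,\frac{Z_0^2}{1+Z_0^2}+O(\delta T_1),
\]
where $\alpha=1$ if $Z=X$ and $\alpha=2$ if $Z=Y$. The right side has modulus at most $3$, so the assumed bounds persist up to time $T_1$.

On the support of $b$, the function $Z_0^2/(1+Z_0^2)$ differs from the indicator of $\{t<\tau\}$ by at most $e^{-32|t-\tau|}$. Since $\int_0^\tau b=\sin\tau$, we get
\[
\Bigl|\frac3\alpha\,\bar z(T_1)-\sin\tau\Bigr|\le\frac14+o(1).
\]
Also $Z_0(T_1)\le1$. So $Z(T_1)\le2$, and at an endpoint of $I_l$ the number $z(T_1)$ has the sign of $\sin\tau$ and modulus at least $\delta/5$.

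On $[T_1,T_2]$ we have $b=0$ and $\tilde s\ge\frac14$. Hence $Z$ is divided, and $z$ is multiplied, by a factor of at least $\delta^{-8}$. Both assertions follow.
\end{proof}

\subsection{Realizing all symbol arrays}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Fix $n_0$ and any array of symbols $l(n,m)\in\{1,\dots,q\}$, with $0\le n\le n_0$ and $1\le m\le M'$. Consider the closed convex set of data
\[
s_n\in C([0,T_2],[\tfrac12,1]),\qquad \tau_n^m\in I_{l(n,m)},\qquad \zeta_n^m\in[0,\delta^2].
\]
Lemma \ref{lem:half} associates with these a solution $(Z_n^m,z_n^m)$ on each half-period, with $z_n^m(0)=\zeta_n^m$. Define new data as follows.
\begin{itemize}
\item Replace $s_n$ by the mean of $\cos\theta_i$ over the resulting symmetric population.
\item Replace $\zeta_0^m$ by $0$, and $\zeta_{n+1}^m$ by $Z_n^m(T_2)$.
\item For $n<n_0$, replace $\tau_n^m$ by the point of $I_{l(n,m)}$ nearest to
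\[
\tau_n^m-z_n^m(T_2)+Z_{n+1}^m(0).
\]
Leave $\tau_{n_0}^m$ unchanged.
\end{itemize}
This is a continuous self-map. The new functions $s_n$ are uniformly Lipschitz, so Schauder's theorem gives a fixed point. Since $1\le Z_{n+1}^m(0)\le E$, Lemma \ref{lem:half}(b) shows that an endpoint $\tau_n^m$, with $n<n_0$, is always moved. At the fixed point $\tau_n^m$ is therefore interior, which forces $z_n^m(T_2)=Z_{n+1}^m(0)$. The pieces join to form a solution of \eqref{eq:model}.

Suppose two arrays differ at $(n,m)$, with corresponding times $\tau<\tau'$. Then $\tau'-\tau\ge\pi$. At time $nT_2+\tau$, Lemma \ref{lem:half}(a) gives $Z=1+o(1)$ for one solution and $Z\ge e^{16\pi}/2$ for the other, so the angles differ by more than $1$. We have found $q^{M'(n_0+1)}$ separated solutions on $[0,(n_0+1)T_2]$. Hence
\[
\htop\ge\frac{M'\log q}{T_2}\ge cM\omega(1/\delta).
\]
Slowing time by an absolute constant gives $\|A\|,\|\dot A\|\le1$.
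\end{proof}

\begin{remark}[Comparison with two heads]\label{rem:twoheads}
Theorem \ref{thm:upper} fails for the two-head architecture of \cite[Section 4.3]{MJ} with time-dependent weights. With zero scores, that model is $\dot\theta_i=v(\theta_i)^\top(A_{\rm int}\bar u_{\rm in}+\varepsilon A_{\rm ext}\bar u_{\rm out})$, where $\bar u_{\rm in}$ and $\bar u_{\rm out}$ are the means of $u(\theta_j)$ inside and outside the group of $i$. Take $A$ from Theorem \ref{thm:lower}(i) with $\delta=\delta_0$, and put $p=\delta_0+(1-\delta_0)/M$. The choices $A_{\rm int}(t)=\varepsilon pA(\varepsilon t)$ and $A_{\rm ext}(t)=(1-p)A(\varepsilon t)$ reproduce that example with time slowed by $\varepsilon$. So for $0<\varepsilon\le1$ and $M\ge M_0$, two heads with weights of norm at most $1$ allow entropy at least $c'\varepsilon M$.
\end{remark}

\section{An example with constant weights}\label{sec:constant}

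We now let most of the population generate the alternation between contraction and expansion. This majority forms a clock, which passes slowly through two bottlenecks in each period. The active groups disturb the clock, but their influence is exponentially small inside the bottlenecks.

\subsection{Antipodal configurations}

Use the weights $(A,\beta B)$, where $\beta>0$ will be a small absolute constant, and multiply the vector field by $1/\beta$. This changes the entropy by a constant factor. Put $\kappa=\delta/\beta$.

We arrange the groups in pairs that differ by the shift $\theta\mapsto\theta+\pi$, an arrangement preserved by the flow. Then $\mu$ is invariant under this shift, and \eqref{eq:mixture} becomes
\begin{equation}\label{eq:antipodal}
\dot\theta_i=f[\mu](\theta_i)+\kappa\Bigl(v(\theta_i)^\top A\int u\,d\mu_m+O(\beta)\Bigr),
\end{equation}
where from now on
\[
f[\mu](\theta)=\frac{\int v(\theta)^\top Au(\theta')\,\beta^{-1}\sinh\bigl(\beta u(\theta)^\top Bu(\theta')\bigr)\,d\mu(\theta')}
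{\int\cosh\bigl(\beta u(\theta)^\top Bu(\theta')\bigr)\,d\mu(\theta')}.
\]
To see this, let $P_\nu$ and $Z_\nu$ be the numerator and denominator in \eqref{eq:f}. For $\nu=(1-\delta)\mu+\delta\mu_m$,
\[
\frac{P_\nu}{Z_\nu}-\frac{P_\mu}{Z_\mu}=\frac{\delta}{Z_\nu}\Bigl(P_{\mu_m}-Z_{\mu_m}\frac{P_\mu}{Z_\mu}\Bigr).
\]
Here every $Z$ is $1+O(\beta)$, and $P_\mu=O(\beta)$ by symmetry.

The field $f[\mu]$ extends smoothly to $\beta=0$, where it is the linear attention field
\begin{equation}\label{eq:linear}
f[\mu](\theta)=v(\theta)^\top A\Sigma B^\top u(\theta),\qquad \Sigma=\int uu^\top d\mu.
\end{equation}

\subsection{A clock made of two clusters}

Let $\mu_{a,b}$ be the empirical measure of the group $(a,b,b)$ together with its antipodal copy. Write $p_a=\frac13$, $p_b=\frac23$, and $\psi=b-a$. The clock is the planar system
\begin{equation}\label{eq:clock}
\dot a=f[\mu_{a,b}](a),\qquad\dot b=f[\mu_{a,b}](b).
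\end{equation}
With $\sigma>0$ small and $\alpha=(\alpha_1,\alpha_2)$ near $(5,-4)$, take
\[
A=-I+\sigma J(\alpha_1I+\alpha_2B_0),\qquad B=B_0-\tfrac54\sigma J,
\]
where
\[
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
B_0=\begin{pmatrix}1&0\\0&1/4\end{pmatrix}.
\]

Let $\mathcal C$ be the curve on which $n_0:=u(a)^\top B_0u(b)$ vanishes and $0<\psi<\pi$. On $\mathcal C$, the vectors $u(a)$ and $u(b)$ point along $(\cos\chi,2\sin\chi)$ and $(-\sin\chi,2\cos\chi)$, for a parameter $\chi$. The squared lengths $x,y$ of these two vectors satisfy
\[
x=1+3\sin^2\chi,\qquad y=5-x,\qquad\sin^2\psi=\frac4{xy}.
\]
Moreover $u(a)^\top B_0u(a)=1/x$ and $u(b)^\top B_0u(b)=1/y$, and
\[
\partial_an_0=\frac1{y\sin\psi},\qquad\partial_bn_0=-\frac1{x\sin\psi}.
\]
Thus $\varphi=(a+2b)/3$ and $n_0$ are coordinates near $\mathcal C$, in which \eqref{eq:clock} is $\pi$-periodic in $\varphi$. We regard $x$ and $y$ as functions of $\varphi$.

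\begin{proposition}[Two bottlenecks]\label{prop:clock}
Fix a sufficiently small $\sigma>0$. For all small $\beta,\rho\ge0$ one can choose $\alpha$, and a coordinate $n=n_0-n_*(\varphi)$, so that near $\mathcal C$ the clock has the form
\[
\dot\varphi=h(\varphi)+O(n),\qquad\dot n=-\lambda_\perp(\varphi,n)\,n,\qquad\lambda_\perp\ge\tfrac15.
\]
Here $|h'|\le\frac1{20}$, and $h$ has minimum value $\rho$, attained at exactly two points per period, both nondegenerate. The vector $\alpha$, and the functions $n_*$ and $h$ in $C^2$, depend continuously on $(\beta,\rho)$. At $\beta=\rho=0$ we have $n_*=O(\sigma)$ and
\begin{equation}\label{eq:h}
h=\sigma\,\frac{5(x-1)(4-x)(3x+5)}{9x^2y^2}+O(\sigma^2)\quad\text{in }C^2.
\end{equation}
\end{proposition}

\begin{proof}
At $\sigma=\beta=0$, formula \eqref{eq:linear} gives $\dot a=-\frac23n_0\sin\psi$ and $\dot b=\frac13n_0\sin\psi$. So $\varphi$ is conserved, and $\mathcal C$ is a curve of equilibria, normally attracting at the rate $\frac1{3x}+\frac2{3y}\ge\frac14$. It is compact modulo the period. By the persistence theorem for normally hyperbolic manifolds \cite{Fenichel}, it continues to an invariant graph $n_0=n_*(\varphi)$, jointly $C^4$ in $\varphi$ and the parameters. This gives the stated form of the equations.

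At $\beta=0$, expansion of \eqref{eq:linear} gives $h=\sigma h_0+O(\sigma^2)$ in $C^2$, jointly in $(\varphi,\alpha)$, with
\[
h_0=p_a^2\Bigl(\frac{\alpha_1}x+\frac{\alpha_2}{x^2}\Bigr)
+p_b^2\Bigl(\frac{\alpha_1}y+\frac{\alpha_2}{y^2}\Bigr)-\frac52\,p_ap_b\sin^2\psi .
\]
The displacement $n_*$ does not contribute to $h_0$, since $\dot\varphi$ vanishes identically at $\sigma=0$. Equivalently,
\[
9x^2y^2h_0=\alpha_1xy(y+4x)+\alpha_2(y^2+4x^2)-20xy.
\]
At $\alpha=(5,-4)$ the right side is $5(x-1)(4-x)(3x+5)$. Since $(x-1)(4-x)=9\sin^2\chi\cos^2\chi$, this is positive except for nondegenerate zeros at $x=1$ and $x=4$.

At these two points the gradients of the right side with respect to $\alpha$ are $(32,20)$ and $(68,65)$, which are independent. Hence the map sending $\alpha$ to the two minimum values of $h_0$ is a local diffeomorphism. The same holds for $h/\sigma$ when $\sigma$ is small and then $\beta$ is small. The implicit function theorem lets us make both minimum values of $h$ equal to $\rho$, with $\alpha=(5,-4)+O(\sigma)$ at $\beta=\rho=0$.
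\end{proof}

\subsection{The signal passed between bottlenecks}

Call the case $\beta=\rho=0$ the \emph{limit system}. On its invariant curve there are rest points $\cdots<\varphi_j<\varphi_{j+1}<\cdots$, with $\varphi_{j+2}=\varphi_j+\pi$, joined by heteroclinic orbits.

For $c\in\{a,b\}$, let $\lambda_c=\partial_\theta f[\mu_{a,b}](c)$. This is the rate at which a nearby test particle separates from $c$. On $\mathcal C$, at $\sigma=0$,
\begin{equation}\label{eq:rates}
\lambda_a=-\lambda_b=\frac1{3x}-\frac2{3y}=\frac{5-3x}{3xy},
\end{equation}
and in the limit system this holds up to $O(\sigma)$. The value is $\frac16$ at $x=1$ and $-\frac7{12}$ at $x=4$. So at $\varphi_j$ one cluster, which we call $c_j\in\{a,b\}$, has rate below $-\frac17$. The other, which is $c_{j-1}=c_{j+1}$, has rate above $\frac17$. Let $s_j\in(\varphi_{j-1},\varphi_j)$ be the point where $x=5/3$.

Follow the heteroclinic orbit which passes through $s_j$ at $t=0$. Write $c=c_j$ and $\bar c=c_{j-1}$, and let $\Lambda_c(t)$ and $\Lambda_{\bar c}(t)$ be the integrals of the two rates from $0$ to $t$. As $t\to\pm\infty$, we have $\Lambda_c\to-\infty$ and $\Lambda_{\bar c}\to+\infty$, both linearly. Let $\theta_w$ solve
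\[
\dot\theta=f[\mu_{a,b}](\theta),\qquad\theta(0)=c(0)+w.
\]
Here $w$ ranges over the open interval $I_j\ni0$, of length $\pi$, at whose ends $\theta(0)\equiv\bar c(0)$ modulo $\pi$. Define
\begin{equation}\label{eq:melnikov}
\mathcal M_j(w)=p_c\int_{-\infty}^{\infty}e^{-\Lambda_{\bar c}(t)}\,
v(\bar c)^\top A\bigl(u(\theta_w)-u(c)\bigr)\,dt.
\end{equation}

\begin{lemma}[Two sign changes]\label{lem:melnikov}
For sufficiently small $\sigma$, we have $\theta_w-c\to0$ as $t\to\pm\infty$, uniformly on compact subsets of $I_j$. Moreover $I_j$ contains two disjoint compact intervals, on each of which $\mathcal M_j$ has opposite nonzero signs at the endpoints.
\end{lemma}

\begin{proof}
By \eqref{eq:linear}, the angles $\theta_w,c,\bar c$ are directions of solutions of one planar linear system, with matrix $A\Sigma B^\top$. Determinants of pairs of solutions all change by the same factor. Therefore
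\[
\frac{\sin(\theta_w-c)}{\sin(\theta_w-\bar c)}
\]
changes in time by a factor independent of $w$. Letting $w\to0$ identifies this factor as $e^{\Lambda_c(t)}\sin\psi(0)/\sin\psi(t)$. This proves the first assertion, and justifies differentiating \eqref{eq:melnikov} at $w=0$.

As $w$ tends to either end of $I_j$, we have $u(\theta_w)\to\pm u(\bar c)$ for each $t$. The last factor in \eqref{eq:melnikov} then tends to $\sin(c-\bar c)+O(\sigma)$, and $\sin\psi\ge\frac45$ on $\mathcal C$. By dominated convergence, $\mathcal M_j$ has nonzero limits of the same sign at the two ends. Since $\mathcal M_j(0)=0$, it takes the opposite sign somewhere provided that
\[
\mathcal M_j'(0)=p_c\int_{-\infty}^\infty e^{\Lambda_c-\Lambda_{\bar c}}\bigl(-\cos\psi+O(\sigma)\bigr)\,dt
\]
is nonzero. This will finish the proof.

At $x=5/3$ we have $\cos^2\psi=7/25$ on $\mathcal C$. Fix $r>0$, independent of $\sigma$, so that for $|\varphi-s_j|\le2r$ the factor $-\cos\psi+O(\sigma)$ is bounded away from zero and, by \eqref{eq:h}, $\dot\varphi\asymp\sigma$. This range contains the times $|t|\le1$, so its contribution to the integral is bounded away from zero as $\sigma\to0$.

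Now move away from $t=0$ in either direction. By \eqref{eq:rates}, the exponent $\Lambda_c-\Lambda_{\bar c}$ grows at rate at most $O(\sigma)$ while $|\varphi-s_j|\le r$, so it gains at most $O(1)$. After that it decreases at a rate bounded below independently of $\sigma$. Reaching $|\varphi-s_j|=2r$ takes a further time of order $1/\sigma$. The rest of the integral is therefore exponentially small in $1/\sigma$, and $\mathcal M_j'(0)\ne0$.
\end{proof}

We now fix $\sigma$. We also fix these intervals, with period two in $j$, and call them \emph{windows}.

\subsection{Realizing all symbol arrays}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Let $\eta>0$ be small and put $M'=\lfloor\eta M/2\rfloor$. Take $M/2-M'$ clock groups $(a,b,b)$, together with $M'$ active groups
\[
(a+\xi_a^m,\ b+\xi_b^m,\ b+\xi_b^m),\qquad1\le m\le M',
\]
and the antipodal copies of all of these. Write $|\xi|=\max_{c,m}|\xi_c^m|$. By \eqref{eq:antipodal} and Proposition \ref{prop:clock}, the equations are
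\begin{align}
\dot\varphi&=\Omega,&\Omega&=h(\varphi)+O(|n|+\eta|\xi|+\kappa),\label{eq:phi}\\
\dot n&=-\lambda_\perp n+e,&e&=O(\eta|\xi|+\kappa),\label{eq:n}\\
\dot\xi_c^m&=f[\mu](c+\xi_c^m)-f[\mu](c)+\kappa G_c^m.\label{eq:xi}
\end{align}
Here $f[\mu]=f[\mu_{a,b}]+O(\eta)$ in $C^2$, and the functions $G_c^m$ are bounded. If $\{c,\bar c\}=\{a,b\}$, then
\begin{equation}\label{eq:G}
G_{\bar c}^m=p_c\,v(\bar c)^\top A\bigl(u(c+\xi_c^m)-u(c)\bigr)+O(|\xi_{\bar c}^m|+\beta).
\end{equation}
All constants are independent of $M$.

Since the minima of $h$ are nondegenerate, $\int_{s_j}^{s_{j+1}}d\varphi/h\asymp\rho^{-1/2}$. Choose $\rho\asymp(\log(1/\kappa))^{-2}$ so that
\begin{equation}\label{eq:passage}
40\log(1/\kappa)\le\int_{s_j}^{s_{j+1}}\frac{d\varphi}{h}\le C\log(1/\kappa).
\end{equation}
The remaining constants are chosen in the following order. First comes a constant $C_*\ge1$, determined in Step 2 by the limit system alone. Then $\eta$ and $\beta$ are taken small. Finally $\delta$ is taken so small that $\rho$ is small and $\kappa\le\eta\rho$.

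\medskip
\noindent\emph{Step 1: a map on paths.}
Fix $j_0$, and choose one of the two windows in $I_j$ for each $0\le j\le j_0$ and each $m$. The data are numbers $w_j^m$ in the chosen windows, a continuous function $n(\varphi)$ on $[s_0,s_{j_0}]$, and functions $\xi_c^m(\varphi)$ continuous on each piece $[s_j,s_{j+1}]$, subject to
\begin{equation}\label{eq:tube}
|n|\le\sqrt\eta\,h(\varphi),\qquad|\xi|\le C_*h(\varphi).
\end{equation}
They form a closed convex set. The data determine $a,b,\mu,\Omega,\lambda_\perp,e$, and $G_c^m$ as functions of $\varphi$. Since $\kappa\le\eta h$, we have $\Omega=(1+O(\sqrt\eta))h$. So $dt=d\varphi/\Omega$ defines a time variable. Let $t_j$ be the time at $s_j$. By \eqref{eq:passage},
\begin{equation}\label{eq:times}
20\log(1/\kappa)\le t_{j+1}-t_j\le2C\log(1/\kappa).
\end{equation}
Also $|\frac d{dt}\log h|\le2\max|h'|\le\frac1{10}$.

Keeping these coefficients fixed, we define new paths. Let $\hat n$ solve \eqref{eq:n} from $\hat n(t_0)=0$. On $[t_j,t_{j+1}]$, solve \eqref{eq:xi} forward from $\hat\xi_{c_j}^m(t_j)=w_j^m$, and backward from $\hat\xi_{c_{j+1}}^m(t_{j+1})=w_{j+1}^m$. For $0<j<j_0$, the function $\hat\xi_{c_j}^m$ is then continuous at $t_j$. The other deviation has the mismatch
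\[
\Delta_j^m=\hat\xi_{c_{j-1}}^m(t_j-)-\hat\xi_{c_{j-1}}^m(t_j+).
\]
Let $\hat w_j^m$ be the point of the window nearest to $w_j^m-\iota\Delta_j^m$, where $\iota$ is the sign of $\mathcal M_j$ at the right end of that window. Leave $w_0^m$ and $w_{j_0}^m$ unchanged.

\medskip
\noindent\emph{Step 2: the new paths satisfy \eqref{eq:tube}.}
For small $\eta$ we have $|e|\le\sqrt\eta\,h/10$. Writing $h(t)$ for $h(\varphi(t))$, we get
\[
|\hat n(t)|\le\frac{\sqrt\eta}{10}\int_{-\infty}^te^{-(t-s)/5}\,h(t)\,e^{(t-s)/10}\,ds=\sqrt\eta\,h(t).
\]

Consider a forward solution $\hat\xi=\hat\xi_{c_j}^m$. Choose $r_1>0$ so that, in the limit system, $\partial_\theta f(c_j+\xi)<-\frac18$ for $|\xi|\le r_1$ and $|\varphi-\varphi_j|\le r_1$. By Lemma \ref{lem:melnikov} there is $r_2\in(0,r_1)$ such that all limit solutions starting in a window have $|\xi|<r_1/2$ when $\varphi=\varphi_j-r_2$. This point is reached in bounded time. So for small $\beta,\eta,\rho,\kappa$, continuous dependence gives $|\hat\xi|<r_1$ there, and the derivative bound persists with $-\frac1{10}$ in place of $-\frac18$.

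Write \eqref{eq:xi} as $\frac d{dt}\hat\xi=\tilde\lambda\hat\xi+\kappa G$, where $\tilde\lambda$ is a difference quotient of $f[\mu]$. While $|\varphi-\varphi_j|\le r_2$, the solution cannot leave $[-r_1,r_1]$, and $\tilde\lambda\le-\frac1{10}$. The rest of the piece takes bounded time, and $\tilde\lambda$ is always bounded. Hence, for $t_j\le s\le t\le t_{j+1}$,
\begin{equation}\label{eq:decay}
\exp\int_s^t\tilde\lambda\le C_1e^{-(t-s)/10},\qquad
|\hat\xi(t)|\le C_1\bigl(e^{-(t-t_j)/10}+\kappa\bigr),
\end{equation}
where $C_1$ depends only on the limit system. The backward solutions satisfy the time-reversed estimates.

Now $h(t)\ge h(t_j)e^{-|t-t_j|/10}$ and $h\ge\rho\ge\kappa$, while $h(t_j)$ is bounded below by a positive constant determined by the limit system. So \eqref{eq:decay} gives $|\hat\xi|\le C_*h$ for a constant $C_*$ depending only on that system.

The map is thus a continuous self-map of the set of data. The new paths are $O(1/\rho)$-Lipschitz in $\varphi$ on each piece, so Schauder's theorem gives a fixed point.

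\medskip
\noindent\emph{Step 3: the mismatches vanish.}
At the fixed point, shift time so that $t_j=0$, and put $\bar c=c_{j-1}$. Apply variation of constants to $\xi_{\bar c}^m$ on the two pieces adjacent to $0$. By \eqref{eq:times} and \eqref{eq:decay}, the boundary values $w_{j\pm1}^m$ contribute $O(\kappa^2)$. Therefore
\[
\frac{\Delta_j^m}{\kappa}=\int_{t_{j-1}}^{t_{j+1}}\exp\Bigl(-\int_0^t\tilde\lambda\Bigr)\,G_{\bar c}^m(t)\,dt+O(\kappa),
\]
and the integrand is $O(e^{-|t|/10})$.

Let $\beta,\eta,\kappa\to0$ subject to the constraints above. On any bounded time interval, $\xi_{\bar c}^m=O(\kappa)$ by \eqref{eq:decay}. On such an interval the clock converges to the heteroclinic orbit, and $c_j+\xi_{c_j}^m$ approaches $\theta_w$ with $w=w_j^m$, by continuous dependence. Using \eqref{eq:G}, we conclude that
\[
\Delta_j^m/\kappa=\mathcal M_j(w_j^m)+o(1),
\]
uniformly in $M$, $j_0$, and the choice of windows.

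We fix the small parameters so that this error is less than the values of $|\mathcal M_j|$ at all window endpoints. An endpoint $w_j^m$, with $0<j<j_0$, would then be moved by the map. So $w_j^m$ is interior, and $\Delta_j^m=0$. The fixed point is a solution of the full particle system.

\medskip
\noindent\emph{Step 4: counting.}
Varying the windows with $0<j<j_0$ gives $2^{M'(j_0-1)}$ solutions. All start with $(\varphi,n)=(s_0,0)$ at time $0$, and reach $s_{j_0}$ by time $2Cj_0\log(1/\kappa)$.

Suppose two of them stay within distance $r$ until that time. Then their lifted phases $\varphi$ stay within $r$. Since $\dot\varphi$ is bounded below near each $s_j$, they cross $s_j$ at times differing by $O(r)$. Their values $w_j^m$ then differ by $O(r)$, so they use the same windows if $r$ is small. Distinct choices therefore give $r$-separated solutions, with $r$ independent of $j_0$.

Returning to the original time and letting $j_0\to\infty$, we obtain
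\[
\htop\ge\frac{\beta M'\log2}{2C\log(\beta/\delta)}\ge\frac{cM}{\log(1/\delta)}
\]
for $M\ge4/\eta$. Finally $\|\beta B\|\le1$, and halving $A$ makes $\|A\|\le1$ at the cost of halving the entropy.
\end{proof}

\section{Conclusions}

For block-masked attention on an ellipse with bounded weights and $\varepsilon\le1/2$, the relevant parameter is $\varepsilon M$. Once it is large, the greatest possible entropy per group has order $\log\log(\varepsilon M)/\log(\varepsilon M)$. With time-dependent weights, Remark \ref{rem:twoheads} shows that normalizing the two kinds of attention separately removes this loss, so the two architectures of \cite{MJ} differ in the order of growth of their maximal entropy. These are asymptotic statements, and they do not decide the experiments with six and nine particles reported there.

Two questions remain. For constant weights, our bounds differ by the factor $\log\log(\varepsilon M)$, and we do not know which is correct. Second, our examples produce many orbits but say nothing about typical initial conditions. It would be interesting to know whether an attracting set can carry entropy of order $M/\log M$ at fixed $\varepsilon$.

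\end{document}
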